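\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathcal R}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathbf K}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title[Convergence to simplex symmetry under gradient flow]{On the convergence of deep neural network classifiers to simplex symmetry under gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
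When a deep classifier is trained for a long time, its penultimate layer is observed to map the classes to the vertices of a regular simplex, with which the rows of the final layer align. We prove that training produces this `neural collapse' in wide ReLU networks of any depth whose features are normalized before the final layer. All layers are trained together by gradient flow on the unregularized cross-entropy risk, from a standard Gaussian initialization. With probability tending to one as the width grows, the collapse is exact in the long time limit at finite width. The labels and class sizes are arbitrary, the inputs only have to be pairwise non-parallel, and the feature dimension only has to be at least the number of classes.

As a complement, we show that the same networks do not collapse inputs outside the training set.
\end{abstract}

\maketitle

\section{Introduction}

Papyan, Han and Donoho \cite{PHD} discovered that deep classifiers develop a rigid geometry when cross-entropy training is continued after the data have been fitted. For a problem with $k$ classes, they found that, up to centering and scaling,
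\begin{itemize}
\item the penultimate layer maps all training points of the $c$-th class to one point $y_c$,
\item the points $y_1,\dots,y_k$ are the vertices of a regular simplex,
\item the $c$-th row of the final layer equals $y_c$, and
\item the network classifies an input by the vertex nearest to its feature.
\end{itemize}
E and Wojtowytsch \cite{EW} proved that this configuration minimizes the risk if the features can be chosen freely in a Euclidean ball and the final layer is bounded in norm. They pointed out that their argument concerns minimizers rather than training, and they exhibited shallow networks which do not collapse under gradient flow. The main question left open is whether training an actual deep network produces the collapse.

We answer this question for wide classifiers of the form
\begin{equation}\label{eq model}
h(x)=\beta\,W\,\nu\big(f_\theta(x)\big).
\end{equation}
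Here $f_\theta:\R^d\to\R^m$ is a ReLU network with $L$ hidden layers of width $N$, the matrix $W\in\R^{k\times m}$ has rows $w_1,\dots,w_k$, and $\beta>0$ is a constant. The map $\nu$ is the normalization $f\mapsto f/|f|$, smoothed in a ball of arbitrarily small radius $\eps$ around its singularity. For $\beta=\sqrt m$, this is root mean square normalization followed by a linear layer. The precise set-up is given in Section \ref{section setup}.

\begin{theorem}\label{theorem main}
Let $m\ge k\ge2$, $L\ge1$ and $\beta,\eps>0$. Let $x_1,\dots,x_n\in\R^d$ be pairwise linearly independent, with labels $\xi_i\in\{1,\dots,k\}$ such that every class occurs. With probability tending to $1$ as $N\to\infty$, the Gaussian initialization has the following property.

Along every gradient flow trajectory $(W(t),\theta(t))$ of the cross-entropy risk which starts there, the risk is $O(1/t)$ and $\theta(t)$ converges. Moreover, there are unit vectors $y_1,\dots,y_k\in\R^m$ with $y_c\cdot y_j=-\frac1{k-1}$ for $c\ne j$ such that
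\[
\max_i\Big|\nu\big(f_{\theta(t)}(x_i)\big)-y_{\xi_i}\Big|+\max_c\bigg|\frac{\sqrt k\,w_c(t)}{|W(t)|}-y_c\bigg|=O\bigg(\frac1{\sqrt{\log t}}\bigg)\qquad\text{as }t\to\infty .
\]
\end{theorem}

The theorem contains the first three properties above. The fourth follows in the limit, since maximizing $y_c\cdot u$ over $c$ is the same as minimizing $|u-y_c|$. To our knowledge, this is the first proof that training a deep nonlinear network on general data leads to full neural collapse. It relates to earlier work as follows.

\begin{enumerate}
\item Most of the theory treats the features as free variables. Collapse is then optimal under various constraints \cite{EW,MPP,LS,FHLS}, and the landscape is benign \cite{Zhu,Yaras}. For unregularized cross-entropy, gradient flow is known to approach first order stationary points of a margin problem \cite{Ji}. Garrod, Keating and Thrampoulidis \cite{GKT} proved convergence to the simplex itself for balanced classes, $k$ a power of two, and a special initialization built from Hadamard matrices.

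\item The role of normalization has been identified at the level of minimizers. Kunin, Yamamura, Ma and Ganguli \cite{KYMG} showed that the global solutions of the margin problem for sufficiently expressive networks with layer normalization are collapsed. S\'uken\'ik, Lampert and Mondelli \cite{SLM} proved approximate collapse of the global minimizers of very deep regularized residual networks and transformers. Neither result shows that training finds a global solution. Without normalization, depth can make the simplex suboptimal \cite{SML,GKT2}.

\item The closest result on the training of deep networks is due to Jacot, S\'uken\'ik, Wang and Mondelli \cite{JSWM}. They prove approximate within-class collapse for the square loss with weight decay, in networks which end with at least two linear layers. The geometry of the class means and their alignment with the final layer are obtained for deep linear heads, under further hypotheses on the solution. Other dynamical results concern within-class collapse in three-layer networks with square loss \cite{WM}, two-layer networks on orthogonally separable data \cite{MZV}, or tangent kernels which are assumed to have the block structure of the labels \cite{Sel}.

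\item E and Wojtowytsch ask whether collapse occurs for random labels, whether the simplex remains regular for very unequal class sizes, and whether test data collapse. For the model \eqref{eq model}, Theorem \ref{theorem main} answers the first two questions affirmatively. Proposition \ref{proposition test} answers the third negatively.
\end{enumerate}

The mechanism is a separation of time scales. In a wide network, the normalized features move much faster than the final layer, and they settle at the positions which are optimal for its current value. These positions depend only on the label. Once the features are optimal, an inequality for the determinant of the final layer forces its singular values to equalize, which produces the simplex.

The main difficulty is that this must be justified for all time. The final layer diverges, so $h$ is not close to its linearization, and the total energy dissipated in the natural time scale is infinite. We show that the inner parameters $\theta$ nevertheless travel only a distance $O(N^{-1/2})$ over the whole of training, so that the network never loses the ability to move its features.

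The theorem has limitations. Time is continuous, we do not quantify the required width, and the hidden layers of $f_\theta$ remain in the kernel regime, although the features $\nu(f_\theta(x_i))$ move by an amount of order one. Narrow networks, weight decay, and trainable gains and biases are not covered.

Section \ref{section preliminaries} introduces the problem and a class of `dissipative' trajectories which makes no reference to the architecture. Sections \ref{section final} and \ref{section penultimate} analyze the final and penultimate layers along such trajectories. Section \ref{section wide} applies the analysis to ReLU networks, and Section \ref{section caveats} describes situations without collapse. All proofs are in the appendix.

\subsection{Notation}
We write $|\cdot|$ and $a\cdot b$ for the Euclidean norm and inner product of vectors, matrices and tuples of these, and $\|\cdot\|$ for the operator norm. Let $\Pi$ be the orthogonal projection of $\R^k$ onto $(1,\dots,1)^\perp$. A matrix $A\in\R^{k\times m}$ is \emph{centered} if $\Pi A=A$. We denote its $(k-1)$-th largest singular value by $\smin(A)$, and call $A$ \emph{non-degenerate} if it is centered and $\smin(A)>0$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $k$ and the list of labels.

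\section{Preliminaries}\label{section preliminaries}

\subsection{Set-up}\label{section setup}
The training problem is specified by the following choices.
\begin{enumerate}
\item The \emph{feature network} is $f_\theta(x)=B\,\sigma(W_L\,\sigma(\cdots\sigma(W_1x)))$, where $\sigma(a)=\max\{a,0\}$ acts coordinatewise and $\theta=(W_1,\dots,W_L,B)$. We have $W_1\in\R^{N\times d}$, $W_l\in\R^{N\times N}$ for $l\ge2$, and $B\in\R^{m\times N}$.
\item The \emph{normalization} is
\[
\nu(f)=\chi\Big(\frac{|f|}\eps\Big)\frac f{|f|},\qquad
\chi(a)=\begin{cases}(15a-10a^3+3a^5)/8&0\le a\le1,\\ 1&a\ge1,\end{cases}
\]
with $\nu(0)=0$. Since $\chi'(a)=\frac{15}8(1-a^2)^2$ on $[0,1]$, this is a $C^2$ map onto the closed unit ball with bounded first and second derivatives.
\item The \emph{initial weights} are independent centered Gaussians, with variance $2/d$ in $W_1$, $2/N$ in $W_2,\dots,W_L$, $1/N$ in $B$ and $1/m$ in $W$.
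\item The \emph{risk} is $\Risk=\frac1n\sum_i\ell(h(x_i),\xi_i)$, where $\ell(z,c)=\log\sum_j\exp(z\cdot e_j)-z\cdot e_c$.
\end{enumerate}
We abbreviate $f_i=f_\theta(x_i)$ and $f=(f_1,\dots,f_n)$.

We treat the kink of $\sigma$ as in \cite{BP}. Consider the Jacobians of $\theta\mapsto f$ which the formal chain rule gives when $\sigma'(0)$ is assigned any value in $[0,1]$, separately for each neuron and each sample. Let $\J(\theta)$ be their convex hull. A \emph{gradient flow trajectory} is a locally absolutely continuous curve such that for almost every $t$
\[
\dot W=-\nabla_W\Risk,\qquad\dot\theta=-J^T\nabla_f\Risk\quad\text{for some }J\in\J(\theta).
\]
The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence $\dot f=J\dot\theta$ for every $J\in\J(\theta)$ at almost every time, and $\dot\Risk=-|\dot W|^2-|\dot\theta|^2$. Trajectories exist locally because $\J$ is upper semicontinuous with compact convex values. They extend to all times by the energy identity.

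\subsection{Concavity of the soft margin}
The risk depends only on $\Pi W$, and $W-\Pi W$ is constant during training. We therefore set
\[
A=\beta\,\Pi W,\qquad r=|A|,\qquad u_i=\nu(f_i),\qquad z_i=Au_i .
\]
The margins are $\Delta_{ij}(z)=z_i\cdot(e_{\xi_i}-e_j)$ for $j\ne\xi_i$. Sums and minima over $i,j$ always run over these pairs. Following Lyu and Li \cite{LL}, we replace the risk by the \emph{soft margin} $F=-\log(e^{n\Risk}-1)$, which we regard as a function of $z$, of $(A,u)$ or of $(A,f)$. We write
\[
g_i=\nabla_{z_i}F,\qquad\alpha_i=g_i\cdot e_{\xi_i},\qquad\mu_i=g_i\cdot z_i,\qquad\mu=\sum_i\mu_i .
\]

\begin{lemma}\label{lemma soft margin}
The function $F$ is smooth and concave in $z$, and $F\le\Delta_{ij}$ for all $i,j$. Its gradient $g$ is bounded and Lipschitz. Furthermore:
\begin{enumerate}
\item $g_i=\sum_{j\ne\xi_i}q_{ij}(e_{\xi_i}-e_j)$, where $e^{F-\Delta_{ij}}\le q_{ij}\le1$ and $\sum_{i,j}q_{ij}=\sum_i\alpha_i\ge1$.
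\item $\sqrt{k/(k-1)}\,\alpha_i\le|g_i|\le\sqrt2\,\alpha_i$ and $\mu_i\ge\alpha_iF$.
\item $\mu=F+H$, where $H$ is a Lipschitz function of $z$ with $0\le H\le n\log k$.
\item With $Q(\zeta)^2=\min_{a\in\R}\sum_{i,j}(\Delta_{ij}(\zeta)-a)^2$, we have
\[
-\nabla^2F(z)[\zeta,\zeta]\ge Q(\zeta)^2\,\min_{i,j}e^{F(z)-\Delta_{ij}(z)} .
\]
\end{enumerate}
\end{lemma}

\subsection{Dissipative trajectories}
Since $\nabla F=-n(1+e^F)\nabla\Risk$, we introduce a new time $s$ by
\begin{equation}\label{eq time}
\frac{\dd s}{\dd t}=\frac{\beta^2}{n(1+e^F)},\qquad s(0)=0,
\end{equation}
and denote derivatives in $s$ by a prime. The gradient flow becomes
\begin{equation}\label{eq flow}
A'=\nabla_AF=\sum_ig_iu_i^T,\qquad\theta'=\beta^{-2}J^T\nabla_fF,\qquad F'=|A'|^2+\beta^{-2}|J^T\nabla_fF|^2 .
\end{equation}
In particular $|A'|\le C$. As $F\le2r$, the soft margin stays bounded as long as $s$ does, so $s\to\infty$ as $t\to\infty$.

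The force which acts on the $i$-th feature is $p_i=\nabla_{u_i}F=A^Tg_i$. Note that $\mu_i=p_i\cdot u_i$. We measure how far the features are from equilibrium by
\[
v_i=p_i-\mu_iu_i,\qquad\omega_i=|v_i|+(1-|u_i|)^{2/3}\,|p_i|,\qquad\omega=\sum_i\omega_i .
\]

\begin{lemma}\label{lemma normalization}
If $u_i=\nu(f_i)$, then $\omega_i\le3\max\{|f_i|,\eps\}\,|\nabla_{f_i}F|$.
\end{lemma}

Thus, if $f$ is bounded and the smallest eigenvalue of $JJ^T$ is large, the last term in \eqref{eq flow} dominates a large multiple of $\omega^2$. This is the only property of the network used in Sections \ref{section final} and \ref{section penultimate}. In these sections, $A$ is any non-zero centered matrix and $u_1,\dots,u_n$ are any points in the closed unit ball.

\begin{definition}
A locally absolutely continuous curve $(A,u)$ on $[0,T)$, $T\le\infty$, is \emph{$\kappa$-dissipative} for $\kappa>0$ if almost everywhere
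\[
A'=\nabla_AF\qquad\text{and}\qquad D:=F'-|A'|^2\ge\kappa\,\omega^2 .
\]
\end{definition}

For large $\kappa$, we expect the features to be close to the following positions.

\begin{lemma}\label{lemma optimal features}
If $A$ is non-degenerate, then $F(A,\cdot)$ has a unique maximizer $\tilde u(A)$ subject to $|u_i|\le1$. It is characterized by $|u_i|=1$, $v_i=0$ and $\mu_i>0$ for all $i$. It is smooth in $A$, and $\tilde u_i$ depends on $i$ only through $\xi_i$. The function $\widetilde F(A)=F(A,\tilde u(A))$ satisfies $\nabla\widetilde F(A)=(\nabla_AF)(A,\tilde u(A))$.
\end{lemma}

We mark quantities evaluated at $(A,\tilde u(A))$ by a tilde.

\section{Dynamic geometry: final layer}\label{section final}

\subsection{Almost optimal margins}
Let $\hat a_1,\dots,\hat a_k$ be the rows of $\sqrt k\,A/r$. We use two measures of the distance to collapse:
\[
G=\gamma-\frac Fr\quad\text{with}\quad\gamma=\frac{\sqrt k}{k-1},\qquad\text{and}\qquad X=\log\frac r{\sqrt{k-1}}-\frac{\log\det\Gamma}{2(k-1)} .
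\]
Here $\Gamma=AA^T$, and the determinant is taken on the range of $\Pi$. The quantity $X$ is defined for non-degenerate $A$. It is non-negative by the inequality of arithmetic and geometric means.

The next lemma is a quantitative form of the known optimality of the simplex \cite{EW,KYMG}.

\begin{lemma}\label{lemma static}
We have $G\ge0$, and the following hold.
\begin{enumerate}
\item $\Delta_{ij}\le F+CrG$ for all $i,j$.
\item $|u_i-\hat a_{\xi_i}|+\big||\hat a_c|-1\big|+\big|\hat a_c\cdot\hat a_j+\frac1{k-1}\big|\le C\sqrt G$ for all $i$ and all $c\ne j$.
\item There is $G_0\in(0,\gamma/10]$ such that $G\le G_0$ implies $\smin(A)\ge r/\sqrt{2k}$ and $\gamma X\le\frac{11}{10}G$.
\end{enumerate}
\end{lemma}

\subsection{Simplex configuration}
We have to show that $G$ tends to zero. Let $A'_\perp=A'-r'A/r$ be the part of the velocity which is orthogonal to $A$.

\begin{lemma}\label{lemma monotonicity}
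Along a dissipative trajectory, $r'=\mu/r$, and the following hold almost everywhere.
\begin{enumerate}
\item If $F>0$, then $G'\le-\big(|A'_\perp|^2+D\big)/r$.
\item If $A$ is non-degenerate and $\mu_i>0$ for all $i$, then
\[
X'\le-\frac{2G}r+\frac C{r^2}+\frac1{\smin(A)}\sum_i\frac{|g_i|\,|v_i|}{\mu_i}.
\]
\end{enumerate}
\end{lemma}

The first inequality is the monotonicity of the normalized margin from \cite{LL}. It does not prevent $G$ from stalling at a positive value. The second inequality does, provided that the features are close to equilibrium: $r$ grows linearly, so a positive limit of $G$ would drive $X$ to $-\infty$. A related function of the singular values serves as a Lyapunov function in \cite{GKT}, where the singular vectors are fixed by the initialization.

We first apply the lemma to features which are exactly optimal.

\begin{proposition}\label{proposition reduced}
For every non-degenerate initial condition, the solution of $A'=\nabla\widetilde F(A)$ exists and is non-degenerate for all $s\ge0$. Along $(A,\tilde u(A))$, we have $r\to\infty$ and $G\to0$.
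\end{proposition}

Close to the simplex, a moderate amount of dissipation is enough, and we obtain a rate.

\begin{proposition}\label{proposition terminal}
There are $r_0,C_0\ge1$ with the following property. If a $1$-dissipative trajectory satisfies $G(s_1)\le G_0$ and $r(s_1)\ge r_0$, then
\[
G\le G_0,\qquad r\ge r(s_1),\qquad rG\le C_0\,r(s_1)\qquad\text{on }[s_1,T).
\]
\end{proposition}

\section{Dynamic geometry: penultimate layer}\label{section penultimate}

\subsection{Collapse to a point}
We now show that the features keep up with the moving targets $\tilde u_i(A)$. Their lag is measured by
\[
E=\widetilde F(A)-F(A,u)\ge0 .
\]
The estimates must be uniform as $r\to\infty$. We prove them on the unbounded sets
\[
\Omega_M=\big\{(A,u):\ r\ge1/M,\quad\smin(A)\ge r/M,\quad rG\le M\big\},\qquad M\ge1 .
\]
On $\Omega_M$, all margins agree up to a bounded amount, so no sample has negligible weight in the gradient.

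\begin{lemma}\label{lemma pointwise}
There are $\delta_0,C>0$, depending also on $M$, such that at all points of $\Omega_M$ with $E\le\delta_0$
\begin{enumerate}
\item $\mu_i\ge r/C$ for all $i$, and $|u-\tilde u|^2\le CE$,
\item $E\le C\,r^{-1/2}\,\omega^{3/2}$,
\item $|z-\tilde z|+|u-\tilde u|\le C\,(E+\omega/r)$.
\end{enumerate}
\end{lemma}

The second estimate says that a lag causes dissipation. The third bounds the rate at which the motion of $A$ creates a lag. The factor $1/r$ in it is what makes $\sqrt D$, which is proportional to the speed of $\theta$ in \eqref{eq flow}, integrable over an infinite time interval.

\begin{proposition}\label{proposition tracking}
Set $Y=r^{3/2}E$. There are $\delta_1,\kappa_1,C>0$, depending also on $M$, with the following property. Suppose that a $\kappa$-dissipative trajectory with $\kappa\ge\kappa_1$ and $Y(0)\le\delta_1$ stays in $\Omega_M$ on $[0,T)$. Then $Y\le\max\{Y(0),1/\kappa\}$, $E\le\delta_0$ and $r'\ge1/C$ on $[0,T)$. Moreover,
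\[
\int_0^T\sqrt D\le\frac C{\sqrt\kappa}\qquad\text{and}\qquad\int_s^T\frac{|A'_\perp|}r\le\frac C{\sqrt{r(s)}}\quad\text{for all }s<T .
\]
\end{proposition}

\subsection{Simplex configuration}
By Proposition \ref{proposition tracking}, a strongly dissipative trajectory follows the flow of Proposition \ref{proposition reduced} until it is close to a simplex. From then on, Proposition \ref{proposition terminal} keeps it in some $\Omega_M$. This gives a deterministic collapse theorem.

\begin{theorem}\label{theorem abstract}
For every non-degenerate $A_*$ there are $\delta,\kappa_0,C>0$, depending also on $A_*$, with the following property. Every $\kappa$-dissipative trajectory on $[0,T)$ with $\kappa\ge\kappa_0$ and $|A(0)-A_*|+E(0)\le\delta$ satisfies
\[
r'\ge\frac1C,\qquad G\le\frac Cr,\qquad\int_0^T\sqrt D\le\frac C{\sqrt\kappa}.
\]
If $T=\infty$, there are unit vectors $y_1,\dots,y_k$ with $y_c\cdot y_j=-\frac1{k-1}$ for $c\ne j$ such that
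\[
|u_i(s)-y_{\xi_i}|+|\hat a_c(s)-y_c|\le C\,(1+s)^{-1/2}\qquad\text{for all }i,c\text{ and }s .
\]
\end{theorem}

\begin{remark}
The matrix $A_*$ can be arbitrarily ill-conditioned, and the initial risk need not be small. The features may be driven by any algorithm which is sufficiently dissipative. Only the final layer has to follow the Euclidean gradient.
\end{remark}

\section{Wide ReLU networks}\label{section wide}

Two further facts are needed to apply Theorem \ref{theorem abstract}. The first is a version of the well-known convergence and stability of the neural tangent kernel \cite{JGH,ALS,Arora}. We include a proof, since we need it for vector-valued outputs and all elements of $\J(\theta)$.

\begin{lemma}\label{lemma kernel}
Let $x_1,\dots,x_n$ be pairwise linearly independent and let $\theta_0$ be the random initialization. There are deterministic positive definite matrices $\Sigma,K\in\R^{n\times n}$ such that, as $N\to\infty$,
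\begin{enumerate}
\item $(f_{\theta_0}(x_i))_i$ converges in law to a centered Gaussian with covariance $\Sigma\otimes I_m$, and
\item for every $R>0$, we have
\[
\sup\Big\{\big\|N^{-1}JJ^T-K\otimes I_m\big\|:\ J\in\J(\theta),\ |\theta-\theta_0|\le R/\sqrt N\Big\}\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{lemma}

On time intervals of length $O(1/N)$, the final layer is therefore almost frozen, while $f$ follows a gradient flow in a constant metric. This metric couples the samples and bears no relation to the labels. The second fact is that the features reach their optimal positions regardless.

\begin{lemma}\label{lemma frozen}
Let $m\ge k$, let $A$ be non-degenerate, and let $\K$ be a symmetric positive definite operator on $(\R^m)^n$. Set $\Phi(f)=F(A\nu(f_1),\dots,A\nu(f_n))$. For Lebesgue-almost every initial condition, the solution of $\dd f/\dd\tau=\K\nabla\Phi(f)$ satisfies $\Phi(f(\tau))\to\widetilde F(A)$ as $\tau\to\infty$.
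\end{lemma}

Theorem \ref{theorem main} follows by a continuity argument. After the initial phase, the trajectory is $\kappa$-dissipative with $\kappa$ of order $N$, as long as $f$ stays bounded and $\theta$ stays within $O(N^{-1/2})$ of $\theta_0$. The bound on $\int\sqrt D$, together with the scale invariance of $\nu$, shows that these two conditions never fail. The details are in Appendix \ref{appendix wide}.

\begin{remark}
Apart from the chain rule, the architecture and the initialization of $f_\theta$ enter only through Lemma \ref{lemma kernel}. Theorem \ref{theorem main} holds for every family of networks which satisfies its conclusions. If the mean of the coordinates of $f_\theta(x)$ is subtracted before normalizing, as in layer normalization, the problem reduces to ours in dimension $m-1$. The theorem then holds for $m\ge k+1$.
\end{remark}

\section{Caveats: Unseen data and small feature dimension}\label{section caveats}

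Collapse is a property of the training set, as has been argued on empirical grounds in \cite{HBN}. In our model, the feature of a new input does not even approach the linear span of the simplex.

\begin{proposition}\label{proposition test}
In the setting of Theorem \ref{theorem main}, let $x_0$ be such that $x_0,x_1,\dots,x_n$ are pairwise linearly independent. For every $\eta>0$ there is $c_\eta>0$ such that, for all large $N$ and with probability at least $1-\eta$, every trajectory satisfies the conclusion of Theorem \ref{theorem main} and
\[
\lim_{t\to\infty}\operatorname{dist}\Big(\nu\big(f_{\theta(t)}(x_0)\big),\ \operatorname{span}\{y_1,\dots,y_k\}\Big)\ge c_\eta .
\]
\end{proposition}

\begin{remark}
A regular simplex fits into $\R^{k-1}$, but the condition $m\ge k$ cannot in general be relaxed to $m\ge k-1$. Take $k=2$ and $m=1$. By Lemma \ref{lemma kernel}, the event that $f_i>\eps$ for all $i$ at initialization has probability bounded away from zero. On this event, $\theta$ never moves, and both classes are mapped to the same point.
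\end{remark}

\begin{remark}
We use that $|\nu(f)|=1$ for large $f$. With the regularization $f/\sqrt{|f|^2+\eps}$, features can approach the unit sphere only if $\theta$ diverges. Our proof does not cover that case.
\end{remark}

\appendix

\section{Proofs}

\subsection{Proofs from Section \ref{section preliminaries}}

\begin{proof}[Proof of Lemma \ref{lemma soft margin}]
For a labeling $\eta\in\{1,\dots,k\}^n$, set $\Delta_\eta=\sum_{i:\,\eta_i\ne\xi_i}\Delta_{i\eta_i}$. Expanding the product $e^{n\Risk}=\prod_i\big(1+\sum_{j\ne\xi_i}e^{-\Delta_{ij}}\big)$ gives
\[
F=-\log\sum_{\eta\ne\xi}e^{-\Delta_\eta}.
\]
Thus $\pi_\eta=e^{F-\Delta_\eta}$ is a probability distribution on the incorrect labelings. The derivative of $F$ in a direction $\zeta$ is the mean of $\Delta_\eta(\zeta)$ under $\pi$, and $-\nabla^2F[\zeta,\zeta]$ is its variance. Hence $F$ is concave with bounded first and second derivatives. Keeping only the labelings with exactly one error, we obtain $F\le\Delta_{ij}$ and (4).

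Claim (1) holds with $q_{ij}=\pi(\eta_i=j)$, since every $\eta\ne\xi$ has at least one error. Claim (2) follows from
\[
\alpha_i=\sum_{j\ne\xi_i}q_{ij},\qquad|g_i|^2=\alpha_i^2+\sum_{j\ne\xi_i}q_{ij}^2,\qquad\mu_i=\sum_{j\ne\xi_i}q_{ij}\Delta_{ij}.
\]
Finally, $\mu=\sum_\eta\pi_\eta\Delta_\eta=F+H$, where $H=-\sum_\eta\pi_\eta\log\pi_\eta$ is the entropy of $\pi$. As $|\nabla\pi_\eta|\le C\pi_\eta$, its gradient is bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma normalization}]
We drop the index $i$ and set $\rho=\max\{|f|,\eps\}$. On $[0,1]$, we have
\[
\chi(a)\ge a,\qquad\chi'(a)\ge\tfrac{15}8(1-a)^2,\qquad1-\chi(a)\le\tfrac52(1-a)^3 .
\]
Therefore $\chi'\ge(1-\chi)^{2/3}$ on $[0,\infty)$. The derivative of $\nu$ at $f$ is symmetric. It has the eigenvalue $|u|/|f|\ge1/\rho$ on $f^\perp$ and an eigenvalue of at least $(1-|u|)^{2/3}/\rho$ in the direction of $f$. Splitting $p=p^{\rm tan}+p^{\rm rad}$ accordingly, we find
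\[
\rho^2|\nabla_fF|^2\ge|p^{\rm tan}|^2+(1-|u|)^{4/3}|p^{\rm rad}|^2 .
\]
The right side is at least $(1-|u|)^{4/3}|p|^2$. It is also at least $|v|^2/4$, because $v=p^{\rm tan}+(1-|u|^2)p^{\rm rad}$. The case $f=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma optimal features}]
Maximizing $F$ means minimizing each of the convex functions $u_i\mapsto\ell(Au_i,\xi_i)$ on the unit ball. The gradient of this function is a negative multiple of $p_i=A^Tg_i$. It never vanishes, since $g_i$ is a non-zero vector in the range of $\Pi$. The set of minimizers is therefore a convex subset of the unit sphere, and hence a single point. The stated characterization is the Lagrange condition, which is necessary and sufficient by convexity.

The multiplier is positive, so the Hessian of the Lagrangian is positive definite. The implicit function theorem then gives smoothness. The formula for $\nabla\widetilde F$ holds because variations of $\tilde u_i$ are tangent to the sphere, while $\tilde p_i$ is normal to it.
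\end{proof}

\subsection{Proofs from Section \ref{section final}}

\begin{proof}[Proof of Lemma \ref{lemma static}]
Let $n_c$ be the size of class $c$ and $\lambda_i=1/(k\,n_{\xi_i})$. Then $\sum_i\lambda_i=\sum_i\lambda_i|\hat a_{\xi_i}|^2=1$. Since $A$ is centered, $\sum_{j\ne c}(\hat a_c-\hat a_j)=k\,\hat a_c$. Consequently
\[
F\le\sum_{i,j}\frac{\lambda_i}{k-1}\Delta_{ij}=\gamma r\sum_i\lambda_i\,\hat a_{\xi_i}\cdot u_i=\gamma r-\frac{\gamma r}2\sum_i\lambda_i\Big(|u_i-\hat a_{\xi_i}|^2+1-|u_i|^2\Big).
\]
This shows that $G\ge0$ and $|u_i-\hat a_{\xi_i}|^2+1-|u_i|^2\le CG$. It also shows that the non-negative numbers $\Delta_{ij}-F$ have a weighted average of at most $rG$, which proves (1). In particular,
\[
(\hat a_{\xi_i}-\hat a_j)\cdot u_i=\frac{\sqrt k\,\Delta_{ij}}r=\frac k{k-1}+O(G).
\]
This gives (2) for $G\le1$. For $G>1$, it holds because its left side is bounded.

By (2), we have $\Gamma/r^2=\Pi/(k-1)+O(\sqrt G)$. For small $G$, this implies $\smin(A)\ge r/\sqrt{2k}$. It also implies that the pseudo-inverse $\Gamma^+$ has negative off-diagonal entries, as $\Pi$ does. The columns of $\Gamma^+$ sum to zero, so $\Gamma^+e_c/\Gamma^+_{cc}$ is a convex combination of the vectors $e_c-e_j$, $j\ne c$. For a sample $i$ of class $c$, we deduce
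\[
0<F\le\frac{(\Gamma^+e_c)\cdot Au_i}{\Gamma^+_{cc}}\le\frac{|A^T\Gamma^+e_c|}{\Gamma^+_{cc}}=(\Gamma^+_{cc})^{-1/2}.
\]
Summing over $c$ and using the inequality of arithmetic and geometric means,
\[
\frac k{F^2}\ge\tr\Gamma^+\ge(k-1)(\det\Gamma)^{-1/(k-1)}=\frac{(k-1)^2e^{2X}}{r^2}.
\]
Thus $F\le\gamma re^{-X}$, that is, $X\le-\log(1-G/\gamma)$. This is at most $\frac{11}{10}G/\gamma$ if $G\le\gamma/10$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma monotonicity}]
We have $rr'=A\cdot\nabla_AF=\mu$. If $F>0$, then $r'\ge F/r>0$ by Lemma \ref{lemma soft margin}(3), and
\[
-rG'=F'-\frac{Fr'}r=r'\Big(r'-\frac Fr\Big)+|A'_\perp|^2+D\ge|A'_\perp|^2+D .
\]

For (2), we substitute $u_i=(A^Tg_i-v_i)/\mu_i$ into the equation for $A$:
\begin{equation}\label{eq linear form}
A'=SA-\sum_i\frac{g_iv_i^T}{\mu_i},\qquad S=\sum_i\frac{g_ig_i^T}{\mu_i}.
\end{equation}
Since $\Gamma^+\Gamma=\Pi$ and $\|\Gamma^+A\|=1/\smin(A)$, it follows that
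\[
\tfrac12(\log\det\Gamma)'=(\Gamma^+A)\cdot A'\ge\tr S-\frac1{\smin(A)}\sum_i\frac{|g_i|\,|v_i|}{\mu_i}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lemma soft margin},
\[
\tr S=\sum_i\frac{|g_i|^2}{\mu_i}\ge\frac{\big(\sum_i|g_i|\big)^2}\mu\ge\frac k{(k-1)\mu}=\frac{(k-1)\gamma^2}\mu .
\]
Apart from the term involving the $v_i$, the derivative $X'$ is therefore at most
\[
\frac\mu{r^2}-\frac{\gamma^2}\mu\le\frac{2\mu}{r^2}-\frac{2\gamma}r=-\frac{2G}r+\frac{2H}{r^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition reduced}]
By Lemma \ref{lemma optimal features}, the curve $(A,\tilde u(A))$ is dissipative with $D=\omega=0$ and $\mu_i=|p_i|>0$. Equation \eqref{eq linear form} reads $A'=SA$ with $S$ positive semi-definite. Thus $|A(s)w|$ is non-decreasing for every $w\in\R^m$, and $\smin(A(s))\ge\sigma_0:=\smin(A(0))$. Since the speed is bounded, the solution exists for all time.

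Next, $rr'=\sum_i|A^Tg_i|\ge\sigma_0$, so $r\to\infty$. Also $F'\ge(r')^2\ge\sigma_0\,r'/r$, so $F\to\infty$. Once $F>0$, the ratio $F/r$ is non-decreasing, and $F/r\le r'\le C$. Hence $r$ is comparable to $s$ for large $s$, and $G$ decreases to a limit $G_\infty\ge0$. Lemma \ref{lemma monotonicity}(2) gives $X'\le-2G_\infty/r+C/r^2$. As $X\ge0$, we conclude that $G_\infty=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition terminal}]
Take $r_0=\max\{1,10\,n\log k/\gamma\}$ and write $r_1=r(s_1)$. Since $F$ is non-decreasing, it remains positive after $s_1$. By Lemma \ref{lemma monotonicity}, $G$ is non-increasing, $r$ is increasing, and
\[
\tfrac9{10}\gamma\le\frac Fr\le r'=\frac{F+H}r\le\tfrac{11}{10}\gamma,\qquad\int_{s_1}^T\frac{\omega^2}r\le\int_{s_1}^T\frac Dr\le G_0 .
\]
By Lemma \ref{lemma soft margin}(2), we have $\mu_i>0$ and $|g_i|/\mu_i\le\sqrt2/F\le C/r$. Lemmas \ref{lemma static}(3) and \ref{lemma monotonicity}(2) now give $X'\le-2G/r+C(1+\omega)/r^2$ and
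\[
(r^{3/2}X)'\le\Big(\tfrac32\big(\tfrac{11}{10}\big)^2-2\Big)r^{1/2}G+C\,\frac{1+\omega}{r^{1/2}}\le-\frac16\,r^{1/2}G+C\,\frac{1+\omega}{r^{1/2}}.
\]
We integrate from $s_1$ to $s$. By the Cauchy--Schwarz inequality,
\[
\int_{s_1}^s\frac\omega{r^{1/2}}\le\sqrt{G_0\,(s-s_1)}\le C\,r(s)^{1/2}.
\]
Using the monotonicity of $G$ and the bounds $X(s)\ge0$ and $X(s_1)\le1$, we obtain
\[
G(s)\big(r(s)^{3/2}-r_1^{3/2}\big)\le C\int_{s_1}^sr^{1/2}G\le C\,r_1^{3/2}+C\,r(s)^{1/2}.
\]
Since $G\le G_0$ and $r\ge r_1\ge1$, it follows that $rG\le C\,r_1^{3/2}r^{-1/2}+C\le C_0\,r_1$.
\end{proof}

\subsection{Proofs from Section \ref{section penultimate}}
In this subsection, constants may depend on $M$, but not on $\kappa$ or $T$.

\begin{proof}[Proof of Lemma \ref{lemma pointwise}]
{\bf Step 1. Uniform concavity.} Let $\zeta=z-\tilde z$ and $Q=Q(\zeta)$, and assume $E\le1$. Since $\widetilde F\ge F$, the point $(A,\tilde u)$ also lies in $\Omega_M$. By Lemma \ref{lemma static}, the inequalities
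\[
F\ge\gamma r-M,\qquad\Delta_{ij}\le\gamma r+C
\]
hold at $z$ and at $\tilde z$. By concavity, they hold on the segment between them. Hence $e^{F-\Delta_{ij}}\ge c$ on this segment. In particular, $\tilde\mu_i=|A^T\tilde g_i|\ge\smin(A)\,\tilde\alpha_i\ge cr$. Note that $-\tilde g\cdot\zeta=\sum_i\tilde\mu_i(1-\tilde u_i\cdot u_i)$. Taylor's formula and Lemma \ref{lemma soft margin}(4) therefore yield
\begin{equation}\label{eq strong}
E\ge cQ^2+cr\sum_i(1-\tilde u_i\cdot u_i),\qquad-(g-\tilde g)\cdot\zeta\ge cQ^2 .
\end{equation}

By the mean value theorem, $-E=\sum_{i,j}q_{ij}\Delta_{ij}(\zeta)$, with $q$ evaluated at a point of the segment. Since $0<q_{ij}\le1\le\sum_{i,j}q_{ij}$, the number $a$ which attains the minimum in the definition of $Q$ satisfies $|a|\le E+CQ$. The vector $\zeta_i$ lies in the range of $\Pi$, so it is determined by its margins. Thus
\begin{equation}\label{eq zeta}
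|\zeta|\le C(E+Q).
\end{equation}

{\bf Step 2. Proof of (1).} By \eqref{eq strong} and \eqref{eq zeta}, we have $|\zeta|\le C\sqrt E$. As $g$ is bounded and Lipschitz, $|z_i|\le r$ and $r\ge1/M$,
\begin{equation}\label{eq mu}
|\mu_i-\tilde\mu_i|\le Cr\,|\zeta| .
\end{equation}
Hence $\mu_i\ge cr$ if $\delta_0$ is small. Furthermore, $|u_i-\tilde u_i|^2\le2(1-\tilde u_i\cdot u_i)\le CE$ by \eqref{eq strong}.

{\bf Step 3. Proof of (2).} By concavity, $E\le g\cdot(\tilde z-z)\le\sum_i(|p_i|-\mu_i)$. From the identity
\[
|p_i|^2-\mu_i^2=|v_i|^2+\mu_i^2(1-|u_i|^2)
\]
and $0<\mu_i\le|p_i|$, we obtain $|v_i|\le|p_i|$ and
\[
|p_i|-\mu_i\le\frac{|v_i|^2}{|p_i|}+2|p_i|(1-|u_i|)\le3\,\omega_i^{3/2}|p_i|^{-1/2}.
\]
Since $|p_i|\ge\mu_i\ge cr$, the claim follows.

{\bf Step 4. Proof of (3).} Let $P$ be the orthogonal projection onto the row space of $A$. This space contains $p_i$ and $\tilde p_i=\tilde\mu_i\tilde u_i$. Therefore
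\begin{equation}\label{eq projections}
|P(u_i-\tilde u_i)|\le\frac{|\zeta_i|}{\smin(A)}\le\frac{C|\zeta|}r,\qquad|(I-P)(u_i-\tilde u_i)|=|(I-P)u_i|\le\frac{|v_i|}{\mu_i}\le\frac{C\omega}r,
\end{equation}
and
\[
p_i-\tilde p_i=\mu_iP(u_i-\tilde u_i)+(\mu_i-\tilde\mu_i)\,\tilde u_i+Pv_i .
\]
Take the inner product of the last identity with $u_i-\tilde u_i$. The left side becomes $(g_i-\tilde g_i)\cdot\zeta_i$, and the first term on the right becomes non-negative. By \eqref{eq strong}, \eqref{eq mu} and \eqref{eq projections},
\[
cQ^2\le\sum_i\Big(|\mu_i-\tilde\mu_i|\,(1-\tilde u_i\cdot u_i)+|v_i|\,|P(u_i-\tilde u_i)|\Big)\le C|\zeta|\Big(E+\frac\omega r\Big).
\]
Together with \eqref{eq zeta}, this gives $|\zeta|\le C(E+\omega/r)$. The bound for $u-\tilde u$ now follows from \eqref{eq projections}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition tracking}]
Let $\delta_1=\frac12M^{-3/2}\delta_0$, so that Lemma \ref{lemma pointwise} applies whenever $Y\le2\delta_1$. We take $\kappa_1\ge\max\{1,1/\delta_1\}$ and set $b=|A'_\perp|+1/r$, which is bounded.

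{\bf Step 1. A differential inequality.} Consider times at which $Y\le2\delta_1$. We have
\[
E'=(\nabla\widetilde F-\nabla_AF)\cdot A'-D .
\]
By Lemmas \ref{lemma soft margin} and \ref{lemma optimal features},
\begin{align*}
|\nabla\widetilde F-\nabla_AF|&\le C\big(|z-\tilde z|+|u-\tilde u|\big),\\
|(\nabla\widetilde F-\nabla_AF)\cdot A|&=|\tilde\mu-\mu|=|E+\widetilde H-H|\le E+C|z-\tilde z| .
\end{align*}
We write $A'=A'_\perp+r'A/r$, and use the first bound for the first term and the second bound for the second. Lemma \ref{lemma pointwise}(3) and $|r'|\le C$ give
\[
r^{-3/2}\,Y'=E'+\frac{3r'}{2r}E\le Cb\Big(E+\frac\omega r\Big)-D .
\]
By dissipativity, Lemma \ref{lemma pointwise}(2) and Young's inequality,
\[
\frac{Cb\,\omega}r\le\frac D4+\frac{Cb^2}{\kappa r^2},\qquad CbE\le\frac{Cb\,D^{3/4}}{\kappa^{3/4}r^{1/2}}\le\frac D4+\frac{Cb^4}{\kappa^3r^2}.
\]
We conclude that
\begin{equation}\label{eq Y}
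Y'\le-\frac12\,r^{3/2}D+\frac{Cb^2}{\kappa\,r^{1/2}}.
\end{equation}

{\bf Step 2. The initial relaxation.} Lemma \ref{lemma pointwise}(2) also yields
\begin{equation}\label{eq loj}
r^{3/2}D\ge c\kappa\,r^{13/6}E^{4/3}=c\kappa\,r^{1/6}\,Y^{4/3}\ge c\kappa\,Y^{4/3}.
\end{equation}
If $Y\ge1/\kappa$, this is at least $c\kappa^{-1/3}$, whereas the last term of \eqref{eq Y} is at most $C/\kappa$. For large $\kappa_1$, we thus have
\[
Y'\le-\tfrac14\,r^{3/2}D\qquad\text{almost everywhere on }\{1/\kappa\le Y\le2\delta_1\}.
\]
Hence $Y\le\max\{Y(0),1/\kappa\}\le\delta_1$ on $[0,T)$. In particular, $E\le\delta_0$ and $r'=\mu/r\ge c$ throughout.

Let $s_*$ be the first time at which $Y\le1/\kappa$, or $s_*=T$ if there is none. On $[0,s_*)$, the last inequality for $Y'$ and \eqref{eq loj} give $(Y^{1/3})'\le-c\sqrt{\kappa D}$. Therefore $\int_0^{s_*}\sqrt D\le C/\sqrt\kappa$.

{\bf Step 3. The rotation of $A$.} If $r(s)>M/\gamma$, then $F>0$ on $[s,T)$. Lemma \ref{lemma monotonicity}(1), an integration by parts and $0\le G\le M/r$ give
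\[
\int_s^T\frac{|A'_\perp|^2}{r^{1/2}}\le-\int_s^Tr^{1/2}G'\le r(s)^{1/2}G(s)+\frac12\int_s^T\frac{G\,r'}{r^{1/2}}\le\frac{2M}{r(s)^{1/2}}.
\]
The initial interval on which $r\le M/\gamma$ has bounded length, and the integrand is bounded there. Since $r'\ge c$, we obtain for all $s<T$
\begin{equation}\label{eq integrals}
\int_s^T\frac{b^2}{r^{1/2}}+\int_s^T\frac1{r^{3/2}}\le\frac C{r(s)^{1/2}}.
\end{equation}
The bound on $\int_s^T|A'_\perp|/r$ follows by the Cauchy--Schwarz inequality.

{\bf Step 4. The remaining length.} If $s_*<T$, then $Y(s_*)\le1/\kappa$. By \eqref{eq Y} and \eqref{eq integrals}, we have $\int_{s_*}^Tr^{3/2}D\le C/\kappa$. Hence
\[
\int_{s_*}^T\sqrt D\le\Big(\int_{s_*}^Tr^{3/2}D\Big)^{1/2}\Big(\int_{s_*}^Tr^{-3/2}\Big)^{1/2}\le\frac C{\sqrt\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem abstract}]
Let $\bar A$ solve $\bar A'=\nabla\widetilde F(\bar A)$ with $\bar A(0)=A_*$. By Proposition \ref{proposition reduced}, there is a time $s_1$ at which $(\bar A,\tilde u(\bar A))$ has $G<G_0$ and $r>r_0$. Choose $\varrho>0$ so small that
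\begin{itemize}
\item the compact set $U$ of centered matrices within distance $\varrho$ of $\bar A([0,s_1])$ contains only non-degenerate matrices, and
\item $|A-\bar A(s_1)|\le\varrho$ and $E\le\varrho$ together imply $G\le G_0$ and $r\ge r_0$.
\end{itemize}
By compactness, there is $M\ge\max\{\sqrt{2k},\,C_0\max_Ur\}$ such that $(A,u)\in\Omega_M$ for all $A\in U$ and all $u$ with $|u_i|\le1$. We take $\delta$ small and $\kappa_0\ge\kappa_1$ large, depending on these choices.

As long as $s\le s_1$ and $|A-\bar A|\le\varrho$, Proposition \ref{proposition tracking} and Lemma \ref{lemma pointwise}(1) give
\[
E\le C(\delta+1/\kappa),\qquad|A'-\nabla\widetilde F(A)|\le C|u-\tilde u|\le C\sqrt{\delta+1/\kappa}.
\]
The Hessian of $\widetilde F$ is bounded on $U$, so Gronwall's lemma yields $|A-\bar A|\le C\sqrt{\delta+1/\kappa}$. For small $\delta$ and large $\kappa_0$, both $|A-\bar A|$ and $E$ therefore stay below $\varrho/2$ on $[0,s_1]\cap[0,T)$.

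If $T>s_1$, Proposition \ref{proposition terminal} applies at time $s_1$. Together with Lemma \ref{lemma static}(3), it shows that the trajectory remains in $\Omega_M$ on $[s_1,T)$. In either case, Proposition \ref{proposition tracking} applies on all of $[0,T)$, and the first three estimates follow.

If $T=\infty$, then $r\ge c(1+s)$. Since $(A/r)'=A'_\perp/r$, Proposition \ref{proposition tracking} shows that each $\hat a_c$ has a limit $y_c$, with $|\hat a_c-y_c|\le C/\sqrt r$. The remaining claims follow from Lemma \ref{lemma static}(2) and $G\le M/r$.
\end{proof}

\subsection{Proofs from Section \ref{section wide}}\label{appendix wide}

\begin{proof}[Proof of Lemma \ref{lemma kernel}]
In this proof, limits and the symbols $O$ and $o$ are understood in probability. We use the standard bounds $\|B\|=O(1)$ and $\|W_l\|=O(1)$ for $l\ge2$.

{\bf Step 1. The forward pass.} Let $x_i^0=x_i$, $t_i^l=W_lx_i^{l-1}$ and $x_i^l=\sigma(t_i^l)$. Let $\mathsf D_i^l$ be the diagonal matrix with entries $\sigma'(t_i^l)$. Given the earlier layers, the $N$ rows of $(t_1^l,\dots,t_n^l)$ are independent centered Gaussian vectors. Their covariance is $(2x_i\cdot x_j/d)_{ij}$ for $l=1$ and $(2x_i^{l-1}\cdot x_j^{l-1}/N)_{ij}$ otherwise. By induction and Chebyshev's inequality, this covariance has a deterministic limit with positive diagonal, and
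\[
\frac{x_i^l\cdot x_j^l}N\to\Sigma^l_{ij}=\mathbb E\big[\sigma(\tau_i)\sigma(\tau_j)\big],\qquad\frac{\tr(\mathsf D_i^l\mathsf D_j^l)}N\to\Theta^l_{ij}=\mathbb P(\tau_i>0,\ \tau_j>0),
\]
where $\tau$ is a centered Gaussian vector with the limiting covariance.

If $b_1,\dots,b_n$ are pairwise linearly independent vectors, the functions $w\mapsto\sigma(w\cdot b_i)$ are linearly independent, since they have kinks along distinct hyperplanes. Hence $\Sigma^1$ is positive definite. A positive definite matrix is the Gram matrix of linearly independent vectors, so the same argument applies inductively to every $\Sigma^l$. Conditioning on the hidden layers gives (1) with $\Sigma=\Sigma^L$.

{\bf Step 2. The backward pass.} Define $N\times m$ matrices by $Z_i^L=B^T$ and $Z_i^{l-1}=W_l^T\mathsf D_i^lZ_i^l$ for $l\ge2$. For $e\in\R^m$, the gradient of $e\cdot f_i$ is $e\,(x_i^L)^T$ with respect to $B$, and $(\mathsf D_i^lZ_i^le)(x_i^{l-1})^T$ with respect to $W_l$. The blocks of $JJ^T$ are thus
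\begin{equation}\label{eq blocks}
(x_i^L\cdot x_j^L)\,I_m+\sum_{l=1}^L(x_i^{l-1}\cdot x_j^{l-1})\,(\mathsf D_i^lZ_i^l)^T(\mathsf D_j^lZ_j^l).
\end{equation}

For $l\ge2$, let $P_l$ be the orthogonal projection onto the span of $x_1^{l-1},\dots,x_n^{l-1}$. Set $\widehat W_l=W_l(I-P_l)+W_l^\sharp P_l$, where $W_l^\sharp$ is an independent copy of $W_l$. The forward pass sees only $W_lP_l$. By Gaussian conditioning, $\widehat W_2,\dots,\widehat W_L$ and $\widehat W_{L+1}:=B$ have the original laws, and they are independent of each other and of all $t_i^l$. Define $\widehat Z_i^l$ by the same recursion as $Z_i^l$, with $\widehat W_l$ in place of $W_l$.

Condition on the forward pass and on all these matrices except $\widehat W_{l+1}$. Then the $N$ rows of $(\widehat Z_1^l,\dots,\widehat Z_n^l)$ are independent, identically distributed, centered Gaussian vectors. Their covariance has the blocks $I_m/N$ if $l=L$, and $\frac2N(\mathsf D_i^{l+1}\widehat Z_i^{l+1})^T(\mathsf D_j^{l+1}\widehat Z_j^{l+1})$ otherwise. By downward induction and Chebyshev's inequality, this covariance is $O(1/N)$ and
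\[
(\mathsf D_i^l\widehat Z_i^l)^T(\mathsf D_j^l\widehat Z_j^l)\to2^{L-l}\,\Theta^l_{ij}\cdots\Theta^L_{ij}\,I_m .
\]
The matrix $W_l-\widehat W_l=(W_l-\widehat W_l)P_l$ is fixed by the same conditioning. It has rank at most $n$ and operator norm $O(1)$, so $|(W_l-\widehat W_l)^T\mathsf D_i^l\widehat Z_i^l|=O(N^{-1/2})$. Another downward induction gives $|Z_i^l-\widehat Z_i^l|=o(1)$.

By \eqref{eq blocks}, the matrix $JJ^T/N$ at $\theta_0$ converges to a deterministic limit $K\otimes I_m$. Each layer contributes a positive semi-definite matrix, so $K\ge\Sigma^L>0$.

{\bf Step 3. Stability.} The fourth powers of the entries of $\widehat Z_i^l$ sum to $O(1/N)$. By the Cauchy--Schwarz inequality, any $O(N^{3/4})$ rows of $\widehat Z_i^l$, and hence of $Z_i^l$, have total norm $o(1)$, uniformly in the choice of rows.

Let $|\theta-\theta_0|\le R/\sqrt N$, and mark quantities at $\theta$ by a bar. Since $|x_i^l|=O(\sqrt N)$, induction gives $|\bar t_i^l-t_i^l|+|\bar x_i^l-x_i^l|=O(1)$. An entry of $\bar{\mathsf D}_i^l-\mathsf D_i^l$ can be non-zero only if the corresponding entry of $t_i^l$ has modulus at most $N^{-1/4}$, or changes by at least $N^{-1/4}$. There are $O(N^{3/4})$ entries of the first kind and $O(N^{1/2})$ of the second. Thus $|(\bar{\mathsf D}_i^l-\mathsf D_i^l)Z_i^l|=o(1)$.

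By downward induction, $|\bar{\mathsf D}_i^l\bar Z_i^l-\mathsf D_i^lZ_i^l|=o(1)$, and consequently $\|\bar J-J\|=o(\sqrt N)$. These bounds are uniform in $\theta$ and in the values assigned to $\sigma'(0)$, and the last one passes to convex combinations. Since $\|J\|=O(\sqrt N)$, this proves (2).
\end{proof}

For the next proof we quote two results.
\begin{itemize}
\item \emph{Kurdyka's inequality} \cite[Theorem 1]{Kur}. Let $\varphi$ be a positive differentiable function on a bounded open set, definable in an o-minimal structure. Then there are $c,a>0$ and a strictly increasing positive $C^1$ function $\Psi$ on $(0,\infty)$ such that $|\nabla(\Psi\circ\varphi)|\ge c$ wherever $\varphi<a$. This applies to compositions of semialgebraic maps, $\exp$ and $\log$, by \cite{Wil}.
\item \emph{Avoidance of unstable fixed points} \cite[Theorem 2]{Lee}. For a $C^1$ diffeomorphism of a Euclidean space, consider the fixed points at which the derivative has an eigenvalue of modulus greater than one. The set of points whose orbit converges to such a fixed point has Lebesgue measure zero.
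\end{itemize}

\begin{proof}[Proof of Lemma \ref{lemma frozen}]
The function $\Phi$ is $C^2$ and is bounded together with its first two derivatives. The flow is therefore complete, and its time-one map is a $C^1$ diffeomorphism.

{\bf Step 1. Every trajectory converges.} Along a non-constant trajectory, $\Phi$ increases strictly to a limit $\Phi_\infty$. We apply Kurdyka's inequality to $\varphi=\Phi_\infty-\Phi$ on the set $\{\varphi>0,\ \max_i|f_i|<2\eps\}$.

If $|f_i|>\eps$, replacing $f_i$ by $\eps f_i/|f_i|$ leaves $\Phi$ unchanged. It multiplies $\nabla_{f_i}\Phi$ by $|f_i|/\eps$ and leaves the other partial gradients unchanged. Hence
\[
\Psi'(\varphi(f))\,|\nabla\Phi(f)|\ge\frac c{1+|f|}\qquad\text{for all }f\in(\R^m)^n\text{ with }0<\varphi(f)<a,
\]
where constants may now depend on the trajectory. For large $\tau$, it follows that
\[
-\frac{\dd}{\dd\tau}\Psi(\varphi)=\Psi'(\varphi)\,\nabla\Phi\cdot\K\nabla\Phi\ge\frac c{1+|f|}\,\Big|\frac{\dd f}{\dd\tau}\Big| .
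\]
The right side is thus integrable. This shows first that $\log(1+|f|)$ is bounded, and then that the trajectory has finite length. It converges to a critical point of $\Phi$.

{\bf Step 2. Critical points are optimal or unstable.} At a critical point, $\omega=0$ by Lemma \ref{lemma normalization}. Since $p_i\ne0$, this means that $|u_i|=1$ and $p_i=\mu_iu_i$ with $\mu_i\ne0$. If all $\mu_i$ are positive, then $\Phi=\widetilde F(A)$ by Lemma \ref{lemma optimal features}.

Suppose that $\mu_i<0$ for some $i$. As $m\ge k$, there is a unit vector $e\in\ker A$. It is orthogonal to $u_i=A^Tg_i/\mu_i$. Since $|f_i|\ge\eps$, replacing $f_i$ by $f_i+\lambda|f_i|e$ changes $z_i$ to $z_i/\sqrt{1+\lambda^2}$. The second derivative of $\Phi$ along this line at $\lambda=0$ is $-\mu_i>0$.

The matrix $\K\nabla^2\Phi$ is similar to $\K^{1/2}\,\nabla^2\Phi\,\K^{1/2}$, so it has a positive eigenvalue. The critical point is therefore an unstable fixed point of the time-one map. Only a null set of trajectories converges to such points.
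\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{theorem main}]
{\bf Step 1. Reduction to a deterministic statement.} We apply Skorokhod's representation theorem to the initial outputs $f(0)$ together with the suprema in Lemma \ref{lemma kernel}(2) for $R=1,2,\dots$, and draw $\theta_0$ from its conditional law given these quantities. This realizes all widths on one probability space such that, almost surely, the suprema tend to zero and $f(0)$ tends to a non-degenerate Gaussian vector $f_*$.

We use the same independent matrix $W(0)$ for all $N$. Almost surely, $A_*=\beta\,\Pi W(0)$ is non-degenerate. By Fubini's theorem, the conclusion of Lemma \ref{lemma frozen} almost surely holds for $A_*$, $\K=K\otimes I_m$ and the initial condition $f_*$. We fix such an outcome. It suffices to show that, for all large $N$, every trajectory has the asserted properties.

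Let $\rho\ge\eps$ and $R\in\mathbb N$ be large constants, to be chosen independently of $N$. Let $[0,T)$ be the maximal interval, in the time $s$, on which
\[
|f|<\rho\qquad\text{and}\qquad|\theta-\theta_0|<R/\sqrt N .
\]
Below, $N$ is large depending on $\rho$ and $R$. The constants $c,C$ may depend on the outcome and on the fixed data of the theorem, but not on $\rho$, $R$, $N$ or the trajectory.

Set $\Lambda=N/\beta^2$ and $\K_s=JJ^T/N$. Then $\K_s=\K+o(1)$ uniformly on $[0,T)$. By \eqref{eq flow},
\begin{equation}\label{eq feature flow}
f'=\Lambda\,\K_s\nabla_fF,\qquad D=\Lambda\,\nabla_fF\cdot\K_s\nabla_fF\ge c\Lambda\,|\nabla_fF|^2 .
\end{equation}
With $\mathcal L(s)=\Lambda\int_0^s|\nabla_fF|$, the bound $\|J\|\le C\sqrt N$ gives
\begin{equation}\label{eq length}
|f(s)-f(0)|+\sqrt N\int_0^s|\theta'|\le C\,\mathcal L(s)\qquad\text{for }s<T .
\end{equation}

{\bf Step 2. The initial phase.} Let $\delta$ and $\kappa_0$ be given by Theorem \ref{theorem abstract} for $A_*$. Let $\bar f$ be the solution in Lemma \ref{lemma frozen} which starts at $f_*$. Choose $\tau_0$ such that $\widetilde F(A_*)-\Phi(\bar f(\tau_0))\le\delta/2$, and set $s_0=\tau_0/\Lambda$.

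On $[0,s_0]$, we have $|A-A_*|\le Cs_0=o(1)$. Hence $|\nabla_fF|\le C$ there, and $\mathcal L(s_0)\le C$. By \eqref{eq length}, we have $T>s_0$ if $\rho$ and $R$ are large enough. In the time $\tau=\Lambda s$, the first equation in \eqref{eq feature flow} reads
\[
\frac{\dd f}{\dd\tau}=\K\nabla\Phi(f)+o(1)\qquad\text{on }[0,\tau_0].
\]
As $\nabla\Phi$ is Lipschitz, Gronwall's lemma gives $f(s_0)=\bar f(\tau_0)+o(1)$. Thus $|A(s_0)-A_*|+E(s_0)\le\delta$ for large $N$.

{\bf Step 3. The trajectory never exits.} By Lemma \ref{lemma normalization} and \eqref{eq feature flow}, the curve $(A,u)$ is $\kappa$-dissipative on $[s_0,T)$ with $\kappa=c\Lambda/\rho^2$. For large $N$, this exceeds $\kappa_0$. Theorem \ref{theorem abstract} then yields
\begin{equation}\label{eq total}
\mathcal L(T)\le C+C\sqrt\Lambda\int_{s_0}^T\sqrt D\le C+C\sqrt{\Lambda/\kappa}\le C(1+\rho).
\end{equation}

This alone does not keep $|f|$ below $\rho$, and we use scale invariance. If $|f_i|\ge\eps$, then $f_i\cdot\nabla_{f_i}F=0$. Therefore $|f\cdot\nabla_fF|\le\sqrt n\,\eps\,|\nabla_fF|$, and for large $N$
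\[
\big|(f\cdot\K^{-1}f)'\big|=2\Lambda\,\big|f\cdot\K^{-1}\K_s\nabla_fF\big|\le2\Lambda\big(\sqrt n\,\eps+o(1)\,\rho\big)|\nabla_fF|\le C\Lambda\,|\nabla_fF| .
\]
Combining this with \eqref{eq length} and \eqref{eq total}, we obtain a constant $C_1$, independent of $\rho$, $R$ and $N$, such that
\[
|f|^2\le C_1(1+\rho),\qquad\sqrt N\,|\theta-\theta_0|\le C_1(1+\rho)\qquad\text{on }[0,T).
\]
We choose $\rho$ so large that $C_1(1+\rho)\le\rho^2/4$, and then $R\ge2C_1(1+\rho)$. By continuity, $T=\infty$ for all large $N$.

{\bf Step 4. Conclusion.} By \eqref{eq length} and \eqref{eq total}, the curve $\theta$ has finite length and converges. Theorem \ref{theorem abstract} provides the vectors $y_c$ and shows that $u_i\to y_{\xi_i}$ and $\hat a_c\to y_c$ at the rate $s^{-1/2}$. Since $\beta W-A$ is constant, we have $W/|W|=A/r+O(1/s)$.

Finally, $F\le\gamma r\le C(1+s)$. By \eqref{eq time}, this gives $t\le Ce^{Cs}$, so $s\ge c\log t$ for large $t$. Moreover, $F'\ge(r')^2\ge c$ after time $s_0$, which by \eqref{eq time} means $\frac{\dd}{\dd t}(F+e^F)\ge c$. Hence $n\Risk\le e^{-F}=O(1/t)$.
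\end{proof}

\subsection{Proof from Section \ref{section caveats}}

\begin{proof}[Proof of Proposition \ref{proposition test}]
We repeat the preceding proof, applying Lemma \ref{lemma kernel} to all $n+1$ inputs. It suffices to show that, for almost every outcome of the coupling, the limiting distance has a positive lower bound which is uniform over all large $N$ and all trajectories.

{\bf Step 1. The row space of $A$ barely moves.} Let $P(s)$ be the orthogonal projection onto the row space of $A(s)$. The rank of $A$ is constant, so
\[
P'=A^+A'(I-P)+\big(A^+A'(I-P)\big)^T .
\]
By the proof of Theorem \ref{theorem abstract}, the trajectory stays in $\Omega_M\cap\{E\le\delta_0\}$ after time $s_0$. There, \eqref{eq projections} gives $|A'(I-P)|\le C\omega/r$, and hence $|P'|\le C\omega\le C\sqrt{D/\kappa}$. Thus $\int_{s_0}^\infty|P'|\le C/\kappa=o(1)$. Since $A(s_0)=A_*+o(1)$, we find $P(\infty)=P(0)+o(1)$. The range of $P(\infty)$ contains $y_1,\dots,y_k$, and therefore also the limits of $f_1,\dots,f_n$.

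{\bf Step 2. An almost conserved quantity.} Let $\lambda\in\R^n$ solve $K_{0j}=\sum_{i=1}^n\lambda_iK_{ij}$ for $j=1,\dots,n$, and set
\[
V=f_\theta(x_0)-\sum_{i=1}^n\lambda_if_i .
\]
By Lemma \ref{lemma kernel}(2), we have $|V'|\le o(1)\,\Lambda|\nabla_fF|$. Thus $V(\infty)=V(0)+o(1)$ by \eqref{eq total}. As $N\to\infty$, the vector $V(0)$ tends to a Gaussian vector $V_*$ which is independent of $A_*$. It is non-degenerate because $\Sigma$ is positive definite. Consequently
\[
(I-P(\infty))\,f_{\theta(\infty)}(x_0)=(I-P(\infty))\,V(\infty)\to(I-P(0))\,V_*\qquad\text{as }N\to\infty .
\]
Since $m\ge k$, the limit is almost surely non-zero. The vector $f_{\theta(\infty)}(x_0)$ is bounded uniformly in $N$, because $V(\infty)$ and the $f_i$ are. The claim follows, as $\nu$ multiplies a vector $f$ by a factor of at least $1/\max\{|f|,\eps\}$.
\end{proof}

\end{document}
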